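# What Contextual Differential Privacy Protects: A Trichotomy for Conjunctive Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual differential privacy, introduced in the PIMENTO framework, compares only neighboring databases that agree on the view a policy authorizes. The intent is that the querier learns this view and that everything else keeps the protection of differential privacy (DP). We determine exactly when the definition achieves this, for every self-join-free conjunctive view and every choice of private relations. Between databases that have the same view and differ in $k$ tuples, the worst-case privacy loss is at most $\varepsilon k$, or is $\Theta(\varepsilon k^2)$, or is unbounded already at $k=8$. A polynomial-time test on the view definition decides which. In the first case, and only then, contextual DP is equivalent to publishing the view and running an ordinary DP mechanism. In the third case, a compliant mechanism can disclose $\Omega(\varepsilon n/\log n)$ unauthorized bits of a database of size $n$. The classification is unchanged if neighbors may differ in any fixed number of tuples. For policies made of several views with self-joins and a Boolean column, telling safe from unsafe is undecidable.

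## 1 Introduction

A hospital may let a resident read the diagnoses of some patients and give her only noisy statistics about the rest. Contextual integrity (CI) [2] specifies the first kind of release, and differential privacy governs the second. Sadia, Chen and Roy Chowdhury [1] combine them in PIMENTO. They compile CI norms into SQL views and define *contextual differential privacy*, in which two databases are neighbors only if they differ in one tuple and have the same authorized view. With fewer neighbors, less noise is needed.

DP, however, protects more than neighboring pairs. Databases that differ in $k$ tuples are joined by $k$ neighboring steps, so the privacy loss between them is at most $\varepsilon k$. Under contextual DP, every step must preserve the view. A view that joins private tables can make such a path long, even when its endpoints have the same view and are almost identical. The definition then permits disclosures that the policy never authorized.

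**A property of the norm.** We show that this behavior is determined by a simple condition on pairs of atoms in the view definition. The condition can be checked when the policy is compiled, without looking at any data.

**Our contributions.**

- **A complete classification.** Every self-join-free conjunctive view has linear, quadratic or unbounded privacy loss (Theorem 1). All three cases arise on the hospital schema of [1].
- **When contextual DP is split release.** PIMENTO offers two ways to combine CI with DP. They have the same power, up to a factor of 2 in $\varepsilon$, exactly in the linear case (Corollary 2).
- **Reconstruction.** Every view in the unbounded case admits a compliant mechanism that reveals a nearly linear number of unauthorized bits (Theorem 3). Widening the neighbor relation to a fixed radius does not prevent this.
- **A limit on policy checking.** No algorithm separates safe from unsafe policies once several views, self-joins and a Boolean column are allowed (Theorem 4).

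## 2 Background

**Databases.** A database is a finite set of tuples over a countably infinite domain. Each relation is *private* or *public*. We put $d(D,D')=|D\triangle D'|$ if $D$ and $D'$ agree on the public relations, and $d(D,D')=\infty$ otherwise. As in tuple-level DP for joins [3], integrity constraints are not imposed.

**Contextual DP.** Fix a context, and let $V(D)$ be the information authorized in it. For an integer $r\ge1$, call $D$ and $D'$ *$r$-neighbors* if $d(D,D')\le r$ and $V(D)=V(D')$.

**Definition 1.** A mechanism $M$ is *$\varepsilon$-contextually DP with radius $r$* if $\Pr[M(D)\in O]\le e^\varepsilon\Pr[M(D')\in O]$ for all $r$-neighbors $D,D'$ and all events $O$.

Radius 1, our default, is the add/remove definition of [1] with $\delta=0$. Also allowing value changes gives a relation between those of radius 1 and radius 2. Our negative results hold a fortiori when $\delta>0$.

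**Conjunctive views.** A conjunctive view has the form
$$V(X)\leftarrow R_1(\bar z_1),\dots,R_\ell(\bar z_\ell).$$
It is *self-join-free* if the relation names are distinct. The variables in $X$ are *head* variables. The others are *hidden* and form the set $Y$.

Atoms may contain constants, such as the sender and the recipient. A tuple that does not match the pattern of its atom never affects the view. We therefore treat an atom as a named set of variables, and a matching tuple as an assignment to them. A *witness* in $D$ is a valuation $\theta$ with $\theta(F)\in D$ for every atom $F$. The view $V(D)$ consists of the *heads* $\theta|_X$ of the witnesses.

## 3 Problem Statement

**Motivating Scenario.** Suppose a clinician $s$ may disclose a diagnosis if the patient is on one of her care teams and in one of her studies. On the schema of [1], with all relations private, this norm is
$$
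\begin{aligned}
V(p,z)\leftarrow{}&\mathsf{Visit}(p,z),\ \mathsf{CareTeamMember}(s,t),\ \mathsf{TeamAssignment}(t,p),\\
&\mathsf{Study}(u,s),\ \mathsf{StudyPatient}(u,p).
\end{aligned}\tag{1}
$$
Take teams $t_0,t_1$, studies $u_0,u_1$, and three groups of patients with one visit each:

- $L$ patients in both teams and both studies;
- $L$ patients in $t_0$ and $u_0$ only;
- $2L$ patients in $t_1$ and $u_1$ only.

In $D$, the clinician has team $t_0$ and study $u_1$. In $D'$, she has $t_1$ and $u_0$. The databases differ in four tuples, and both authorize exactly the first group.

Fewer than $L$ edits leave a patient of each group untouched. If the view is preserved, the first of these patients forces the clinician to keep at least one of the two teams and at least one of the two studies. The other two forbid her to have both $t_b$ and $u_b$. So she has exactly one of the teams and the opposite study, and no single insertion or deletion can change which. Every path from $D$ to $D'$ thus has at least $L$ steps.

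A standard mechanism exploits this. Let $q$ count $\mathsf{CareTeamMember}(s,t)\bowtie\mathsf{TeamAssignment}(t,p)$, so that $q(D)=2L$ and $q(D')=3L$. After $\ell$ steps from either database, one more step changes $q$ by at most $\ell+1$ if $\ell\le L-2$, and by at most $3L+\ell\le4\ell+3$ otherwise. For $\varepsilon\le1$, calibrating to the exact smooth sensitivity [4] over contextual neighbors therefore adds noise of scale $O(1/\varepsilon^2)$, whatever $L$ is. For large $L$, the answer reveals the clinician's team.

The contextual residual sensitivity of [1] is much more conservative here, so this is not an attack on that mechanism. It shows that tightening the noise as far as the definition allows can be unsafe.

**Measuring the guarantee.** Let $d_r$ be the shortest-path distance in the graph of $r$-neighbors. The *stretch* of $V$ is
$$\Delta_r(k)=\sup\{d_r(D,D'):V(D)=V(D'),\ d(D,D')\le k\}.$$

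Our benchmark abstracts the split-release mode of [1]. A mechanism is an *$\varepsilon$-split release* if it has the form $M(D)=M_{V(D)}(D)$, where each $M_v$ is $\varepsilon$-DP in the ordinary sense on all databases. Such a mechanism may publish the view and adapt to it, but has only DP access to the data beyond that.

**Proposition 1.** Let $\varepsilon>0$, and consider the privacy loss $\ln(\Pr[M(D)\in O]/\Pr[M(D')\in O])$ over all events $O$ and all pairs with $V(D)=V(D')$ and $d(D,D')\le k$.

- (a) Its supremum over $\varepsilon$-contextually DP mechanisms with radius $r$ is exactly $\varepsilon\Delta_r(k)$.
- (b) For an $\varepsilon$-split release it is at most $\varepsilon k$. In particular, such a release is $\varepsilon$-contextually DP.
- (c) If $\Delta_1(k)\le k$ for all $k$, then every $\varepsilon$-contextually DP mechanism is a $2\varepsilon$-split release.

All proofs are in Appendix A. By part (a), the meaning of the definition comes down to one question.

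> *Given a norm, what is its stretch?*

## 4 The Classification

### 4.1 Guards

Suppose $V(D)=V(D')$, and we want to move from $D$ to $D'$ without changing the view.

- **Strawman Solution 1.** Delete the old tuples first. This can remove the last witness of an authorized answer.
- **Strawman Solution 2.** Insert the new tuples first. An old tuple and a new tuple can then combine into an answer that neither database has.

The second approach can be rescued if every harmful combination passes through a tuple that is determined by the old and new tuples and can safely be removed for a while. Guards formalize this.

Let $G$ be the graph on the variables in which two are adjacent if they share an atom. A *block* is the set of atoms meeting one connected component of $G[Y]$. Atoms without hidden variables are *visible* and belong to no block. For a set $S$ of variables, put
$$\operatorname{cl}(S)=\{v:\text{every path in }G\text{ from }v\text{ to }X\text{ meets }S\}.$$
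Paths include their endpoints and may have length zero.

**Definition 2.** A *pair* consists of two private atoms $A,B$, possibly equal, each belonging to a block. A private atom $T\subseteq A\cup B$ *guards* the pair if one of the following holds:

- $A$ and $B$ are in the same block, and $A\cup B\subseteq\operatorname{cl}(T)$;
- $A$ and $B$ are in different blocks, and every path from $A\cap Y$ to $B\cap Y$ meets $T\cap X$.

The pair is *crossing* if neither $A$ nor $B$ guards it. It is *unguarded* if no atom guards it.

These conditions can be checked with a number of reachability tests that is cubic in the number of atoms.

### 4.2 The Trichotomy

**Theorem 1 (Trichotomy).** Let $V$ be a self-join-free conjunctive view, with any choice of private relations, and let $r\ge1$.

- **Class I.** If no pair is crossing, then $\Delta_r(k)\le k$ for all $k$.
- **Class II.** If some pair is crossing and every pair is guarded, then $\Delta_r(k)\le k^2$ for all $k$, and $\Delta_r(4k)\ge k(k-r)/(4r)$ for all even $k$. Thus $\Delta_r(k)=\Theta(k^2)$ for fixed $r$.
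- **Class III.** If some pair is unguarded, then $\Delta_r(4k)=\infty$ for every even $k>r$. In particular, $\Delta_1(8)=\infty$.

The upper bounds use only tuples of $D\cup D'$. The lower bounds allow a path to edit arbitrary private tuples, including tuples with new values.

If every private atom has a variable that occurs nowhere else, such as a row identifier, then only $A$ or $B$ can guard $(A,B)$. Such a view is in class I or class III.

### 4.3 Consequences for Privacy

**Corollary 2 (Contextual DP versus split release).** Let $V$ be as in Theorem 1, and let $\varepsilon>0$ and $r\ge1$. In class I, every $\varepsilon$-contextually DP mechanism with radius $r$ is a $2\varepsilon$-split release. In classes II and III, for every finite $\varepsilon'$, some such mechanism is not an $\varepsilon'$-split release.

This follows at once from Theorem 1 and Proposition 1. In class III the failure can affect much of the database simultaneously.

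**Theorem 3 (Reconstruction).** Fix a class III view and a radius $r$. For all $0<\varepsilon\le1$ and $m\ge2$ there are databases $D_x$, $x\in\{0,1\}^m$, of size $O(m\log m/\varepsilon)$ with the following properties.

- (a) They have the same view and the same public relations.
- (b) Each bit of $x$ records whether a certain private tuple is present. Flipping one bit changes at most $4r+8$ tuples.
- (c) One $\varepsilon$-contextually DP mechanism with radius $r$ outputs $x$ on input $D_x$ with probability at least $1-1/m$, for every $x$.

By comparison, for uniform $x$, an $\varepsilon$-split release allows each bit to be guessed with probability at most $1/2+O(r\varepsilon)$.

### 4.4 Policies with Several Norms

Suppose a policy releases several self-join-free views, no two of which share a private relation. Then it behaves like the worst of them. For the upper bounds, edit the relations of one view at a time. For the lower bounds, the hard databases differ only in the private relations of one view.

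Without such a restriction, no effective classification exists.

**Theorem 4 (Undecidability).** Consider policies that release a finite list of conjunctive views, with self-joins allowed, over a schema whose only private relation has a single Boolean column. No algorithm distinguishes the policies with $\Delta_1(k)\le k$ for all $k$ from those with $\Delta_1(2)=\infty$.

## 5 Evaluation on the Hospital Schema

We apply Definition 2 by hand to four norms. Relations are private unless stated otherwise.

| Norm | Deciding fact | Class |
|---|---|---|
| The running norm of [1], with direct supervision | The only hidden variable is the team, and $\mathsf{TeamAssignment}$ guards the only pair of distinct atoms | I |
| Release the attending relationships $(e,p)$ for which $e$ and $p$ share a team | $\mathsf{CareTeamMember}(e,t)$ crosses $\mathsf{TeamAssignment}(t,p)$, and $\mathsf{TreatingRelationship}$ guards them | II |
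| Norm (1) | $\mathsf{CareTeamMember}(s,t)$ and $\mathsf{Study}(u,s)$ are unguarded | III |
| Norm (1) with $\mathsf{Study}$ public | Every remaining pair is guarded by one of its members | I |

The running norm of [1] is therefore safe. For a norm outside class I, a custodian can use split release. Alternatively, the custodian can authorize more columns and repeat the test, since a view without hidden variables is always in class I.

## 6 Related Work

**DP with exact releases.** Kifer and Machanavajjhala [5] showed that exactly released statistics call for a different neighbor relation, and Blowfish [6] develops this idea. Gong and Meng [7] give examples in which invariants remove neighbors and make the guarantee vacuous, so the existence of bad invariants is known. Bailie, Gong and Meng [8] compare databases that share their invariants, with a distance specified separately. Cho and Awan [9] widen adjacency, and ask how the structure of an invariant affects which pairs should be protected. Protivash et al. [10] give reconstruction attacks on other relaxations of DP. We know of no earlier classification of a query language by the guarantee that view-preserving neighbors provide.

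**Extension.** Proposition 1(c) is an application of the extension theorem of Borgs, Chayes, Smith and Zadik [11].

**Connectivity and query classification.** Moves that preserve linear statistics are studied as Markov bases [12]. Our lower bounds freeze tuples by combining "at least one" and "not both" constraints, an idea familiar from the connectivity of Boolean satisfiability [13]. Crossing pairs resemble the triads of Freire et al. [14], and guards resemble the head domination of Kimelfeld, Vondrák and Williams [15]. Those conditions classify the computational cost of removing answers from a view. Ours classify the number of edits needed while keeping every answer and non-answer fixed.

## 7 Conclusion

For self-join-free conjunctive norms, contextual DP gives the intended guarantee exactly when no pair of atoms is crossing. Otherwise the loss is quadratic or unbounded, depending on whether every pair has a guard. Views with prohibitions, and databases with key constraints, remain to be classified.

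## Ethical Considerations

All databases in this paper are synthetic. The attacks concern what a definition permits, and no deployed system was tested.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

(a) Chaining Definition 1 along a shortest path gives the upper bound. Conversely, let $N\le d_r(D,D')$ be finite. The function $f(E)=\min\{N,d_r(D,E)\}$ changes by at most 1 between $r$-neighbors. So $f+\mathrm{Lap}(1/\varepsilon)$ satisfies Definition 1, and its loss on $O=(-\infty,0]$ is $\varepsilon N$.

(b) Apply ordinary group privacy to $M_v$, where $v=V(D)=V(D')$.

(c) We use [11, Proposition 2.1]. It says that a mechanism defined on a subset of a metric space, with privacy loss at most $\varepsilon d(D,D')$ for all pairs in the subset, extends to the whole space with loss at most $2\varepsilon d(D,D')$. For each instance of the public relations, apply it to the restriction of $M$ to the databases with view $v$. The hypothesis holds by (a), and the extensions define $M_v$. If the subset is empty, let $M_v$ be constant on that instance. ∎

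### A.2 Separators

Let $\operatorname{ext}(S)$ be the complement of $\operatorname{cl}(S)$. It is the union of the components of $G-S$ that meet $X$. Let $\partial S$ consist of the variables of $\operatorname{cl}(S)$ that lie in $X$ or have a neighbor in $\operatorname{ext}(S)$, and put $\operatorname{int}(S)=\operatorname{cl}(S)\setminus\partial S$. These three sets depend only on $\operatorname{cl}(S)$.

**Lemma 1.**

- (a) If $S'\subseteq\operatorname{cl}(S)$, then $\operatorname{cl}(S')\subseteq\operatorname{cl}(S)$.
- (b) We have $\partial S\subseteq S$, $\operatorname{cl}(\partial S)=\operatorname{cl}(S)$ and $\operatorname{int}(S)\subseteq Y$. Every atom meeting $\operatorname{int}(S)$ is contained in $\operatorname{cl}(S)$.
- (c) If an atom $F$ is not contained in $\operatorname{cl}(S)$, then $F\setminus S$ lies in one component of $G-S$, and this component lies in $\operatorname{ext}(S)$.
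- (d) Suppose $S$ contains no hidden variable of some block, but $\operatorname{cl}(S)$ contains one. Then $S$ contains all head variables of the block, and $\operatorname{cl}(S)$ contains all its variables.

*Proof.* (a) A path to $X$ that meets $S'$ also meets $S$.

(b) A variable of $\operatorname{cl}(S)\setminus S$ lies in a component of $G-S$ that misses $X$, so it is not in $\partial S$. On a path from $\operatorname{cl}(S)$ to $X$, the last vertex in $\operatorname{cl}(S)$ belongs to $\partial S$. With (a), this gives $\operatorname{cl}(\partial S)=\operatorname{cl}(S)$. The rest follows from the definition.

(c) The set $F\setminus S$ is a clique.

(d) The hidden variables of the block lie in one component of $G-S$, and this component misses $X$. Every head variable of the block is adjacent to it. ∎

### A.3 The Upper Bounds

Assume that every pair is guarded. Let $V(D)=V(D')$ and $d(D,D')=k$. A tuple is *changed* if it lies in $D\triangle D'$. It is *live* if it belongs to a witness in $D$ or to a witness in $D'$.

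Fix a guard for each crossing pair. Whenever two changed tuples belong to the atoms of a crossing pair and agree on their shared variables, they determine a tuple of its guard. Let $Z$ be the set of tuples so determined that lie in $D\cap D'$ and are not live. Then $|Z|\le\binom k2$, and $Z=\emptyset$ in class I. Put
$$W=\big((D\cap D')\setminus Z\big)\cup\{\text{live tuples}\}.$$

**Lemma 2.** $V(W)=V(D)$.

Given the lemma, move one tuple at a time along
$$D\ \to\ D\cap W\ \to\ W\ \to\ D'\cap W\ \to\ D'.$$
Every database on the way contains all witnesses of $D$ or all witnesses of $D'$, and is contained in $D$, $W$ or $D'$. By monotonicity, the view never changes. Each changed tuple is edited once and each tuple of $Z$ twice, and all these tuples are private. The length is $k+2|Z|\le k^2$, and it is $k$ in class I. Since $d_r\le d_1$, this proves the upper bounds of Theorem 1.

*Proof of Lemma 2.* Clearly $V(D)\subseteq V(W)$. Let $\theta$ be a witness in $W$ with head $h$. Call an atom $F$ changed or live if $\theta(F)$ is.

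Every changed atom is private and live. It also belongs to a block, because a live tuple of a visible atom is a projection of an answer and hence lies in both databases. Moreover,

$(*)$ any two changed atoms have a live guard.

If the pair is not crossing, one of its members serves. Otherwise the tuple $\theta(T)$ of the fixed guard lies in $W$. If it were not live, it would lie in $D\cap D'$ and would have been put in $Z$, a contradiction.

Say that a block *holds* in a database if $h$ extends to the block's hidden variables so as to satisfy all its atoms there.

*Step 1: each block holds in $D$ or in $D'$.* This is clear if the block has no changed atom. Otherwise let $\mathcal J$ consist of the inclusion-maximal sets among the $\operatorname{cl}(A\cup B)$, where $A,B$ range over its changed atoms.

By $(*)$, each $J\in\mathcal J$ equals $\operatorname{cl}(T_J)$ for a live atom $T_J$. So there is a witness $\theta_J$ in some $D_J\in\{D,D'\}$ that agrees with $\theta$ on $T_J\supseteq\partial J$.

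For distinct $J,J'\in\mathcal J$, maximality gives $T_{J'}\not\subseteq J$. By Lemma 1(b), $T_{J'}$ misses $\operatorname{int}(J)$, and hence so does $\partial J'$. Putting $Y_0=\bigcup_{J\in\mathcal J}\operatorname{int}(J)$, we obtain
$$J\cap Y_0=\operatorname{int}(J),\qquad J\setminus Y_0=\partial J\qquad(J\in\mathcal J).$$

Split the atoms of the block into *parts* by the transitive closure of sharing a variable of $Y_0$. If one atom of a part is contained in $J$, then all are, by Lemma 1(b). Say that a part holds in a database if it can be satisfied there by an assignment that agrees with $\theta$ outside $Y_0$. A part contained in $J$ holds in $D_J$, through $\theta_J$. A part without changed atoms holds in both databases, through $\theta$.

Suppose some part fails in $D$ and some part, possibly the same, fails in $D'$. Each contains a changed atom, so both are contained in a common $J$. Then both hold in $D_J$, a contradiction. So all parts hold in one of the two databases. Different parts share no variable of $Y_0$, and $Y_0\subseteq Y$, so their assignments combine and the block holds there.

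*Step 2: each block holds in both.* Call a block *unsettled* if it fails in one of the databases. Such a block contains a changed atom, which is live. Suppose one exists. Choose a live atom $T$ and a component $K$ of $G-(T\cap X)$ that contains the hidden variables of an unsettled block, with $|K|$ as small as possible.

Suppose $K$ contains the hidden variables of two unsettled blocks. By $(*)$, there is a live atom $T'$ such that these lie in different components $K_1,K_2$ of $G-(T'\cap X)$. The clique $T\cap X$ meets at most one of them; say it misses $K_1$. Then $K_1$ is connected in $G-(T\cap X)$, so $K_1\subsetneq K$. This contradicts minimality.

So $K$ contains the hidden variables of exactly one unsettled block. By Step 1 we may assume that this block holds in $D$ and fails in $D'$. Since $T$ is live, some $h'\in V(D)$ agrees with $h$ on $T\cap X$. Let $h''$ equal $h$ on $K\cap X$ and $h'$ elsewhere.

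A block or visible atom that meets $K$ has all its variables in $K\cup(T\cap X)$. There $h''$ agrees with $h$, so it is satisfied in $D$. One that misses $K$ sees only $h'$, so it is also satisfied in $D$. Hence $h''\in V(D)=V(D')$. But $h''$ agrees with $h$ on the head variables of the unsettled block, which therefore holds in $D'$. This is a contradiction.

Thus all blocks hold in $D$. Visible atoms are unchanged, so $h\in V(D)$. ∎

### A.4 Choosing a Pair for the Lower Bounds

For a pair $(A,B)$, a *bridge* is a private atom $T\subseteq A\cup B$ that is contained in neither $A$ nor $B$.

**Lemma 3.** A view in class II or III has a crossing pair $(A,B)$ with the following properties, and with the same properties for $A$ and $B$ exchanged.

- **(C1)** $B\setminus A$ is nonempty and lies in $\operatorname{ext}(A)$. Consequently $A\cap B\subseteq\partial A$, and $B$ misses $\operatorname{int}(A)$.
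- **(C2)** Every private atom $F$ in the block of $A$ with $F\subseteq\operatorname{cl}(A)$ and $F\not\subseteq\operatorname{cl}(B)$ contains a variable of $\partial A\setminus B$.
- **(C3)** In class III, the pair is unguarded, and $A\not\subseteq\operatorname{cl}(T)$ for every bridge $T$. If such a $T$ has a hidden variable, then $A\cap B$ has a hidden variable and $A\cap B\not\subseteq T$.

*Proof.* In class II, take any crossing pair. In class III, let the *candidates* be the unguarded pairs within one block if there are any, and all unguarded pairs otherwise. Choose a candidate minimizing first $|\operatorname{cl}(A\cup B)|$ and then $|A\cup B|$, and let $U$ be its union. Every candidate contained in $U$ has union $U$ and is equally minimal. We will choose among these when proving (C3).

*(C1).* Every crossing pair has $B\not\subseteq\operatorname{cl}(A)$. Within one block, this is the definition. For different blocks, $B\subseteq\operatorname{cl}(A)$ would put all head variables of the block of $B$ in $A$, by Lemma 1(d), and $A$ would be a guard. Now apply Lemma 1(b,c).

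*(C2).* Suppose $F$ is a counterexample, so that $F\cap\partial A\subseteq B$. We claim that $(F,B)$ is unguarded. Let $T\subseteq F\cup B$ be a guard.

- If the blocks differ, then $F\cap X\subseteq\partial A$ gives $T\cap X\subseteq B$. So $B$ guards $(A,B)$, a contradiction.
- If the blocks coincide, then $B\subseteq\operatorname{cl}(T)$ gives $T\not\subseteq\operatorname{cl}(A)$, so $T$ misses $\operatorname{int}(A)$. Hence $T\subseteq B$ and $F\subseteq\operatorname{cl}(B)$, a contradiction.

This settles class II, which has no unguarded pair. In class III, take a path from $F$ to $X$ that avoids $B$, and let $v$ be its last vertex in $\operatorname{cl}(A)$. Then $v\in\partial A\setminus B$, so $v\notin F$, and the path from $v$ onward avoids $F\cup B$. Thus $\operatorname{cl}(F\cup B)\subsetneq\operatorname{cl}(A\cup B)$. Since $(F,B)$ is a candidate, this contradicts minimality.

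*(C3).* By Lemma 1(d), a visible private atom $T\subseteq U$ whose closure contains $A$ or $B$ would guard $(A,B)$. This handles visible bridges. For bridges with a hidden variable there are two cases.

*The candidates lie within one block.* Among the private atoms of our block that are contained in $U$, let $\mathcal F$ be those with inclusion-maximal closure. Their closures are not all equal, since otherwise any of them would guard the initial candidate.

Two members of $\mathcal F$ with different closures form an unguarded pair. Indeed, a guard in the block would contradict maximality, and a visible guard would guard the initial candidate by Lemma 1(d). Any two such members therefore have union $U$. Take $(A,B)$ to be two of them, sharing a hidden variable if possible.

Let $T$ be a bridge with a hidden variable. Then $T\subseteq\operatorname{cl}(F)$ for some $F\in\mathcal F$. By (C1), $T$ meets both $\operatorname{ext}(A)$ and $\operatorname{ext}(B)$, so $\operatorname{cl}(F)$ differs from $\operatorname{cl}(A)$ and $\operatorname{cl}(B)$. By maximality, neither $A$ nor $B$ is contained in $\operatorname{cl}(F)\supseteq\operatorname{cl}(T)$. Since $F\cup B=U$, a variable of $A\setminus\operatorname{cl}(F)$ lies in $(A\cap B)\setminus T$. Finally, $F$ shares a hidden variable with $A$ or $B$. By our choice, $A$ and $B$ then share one too.

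*All pairs within one block are guarded.* Choose a candidate $(A,B)$ inside $U$ maximizing $|\operatorname{cl}(A)|+|\operatorname{cl}(B)|$. Suppose a bridge $T$ has a hidden variable, say in the block of $A$, and let $T'$ guard $(A,T)$. Then $T'\subseteq U$. Also $\operatorname{cl}(T')\supsetneq\operatorname{cl}(A)$, because $T$ meets $\operatorname{ext}(A)$. If $T'$ is visible, it guards $(A,B)$. Otherwise $(T',B)$ is a candidate inside $U$ with a larger sum. Both are impossible, so every bridge is visible. ∎

### A.5 The Hard Databases

Fix $(A,B)$ from Lemma 3 and put $U=A\cup B$. Let $\mathcal T$ be the set of bridges in class III, and let $\mathcal T=\emptyset$ in class II.

**Two hidden variables.** In the *shared case*, $A\cap B$ contains a hidden variable. Fix one and call it both $y$ and $u$.

In the *separate case*, $A\cap B$ contains none, and all members of $\mathcal T$ are visible by (C3). Some path from $A\cap Y$ to $B\cap Y$ avoids $A\cap X$: this is clear if the blocks coincide, and otherwise holds because $A$ is not a guard. Let $y$ be its last vertex in $A$, let $w$ be the next vertex, and let $R$ be an atom containing both. Then $y$ is hidden, $y\notin B$, and $w$ lies in the component $K$ of $G-A$ that contains $B\setminus A$. Define $u$ and $R'$ in the same way with $A$ and $B$ exchanged.

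In both cases $y\in\partial A$ and $u\in\partial B$.

**The base database.** Let $k$ and $L$ be even and positive. For each *position* $(i,j)\in[k]^2$, define an assignment $\gamma_{ij}$ on $U$ by
$$\gamma_{ij}(v)=\begin{cases}(v,0)&v\in A\cap B,\\(v,i)&v\in A\setminus B,\\(v,j)&v\in B\setminus A.\end{cases}$$
We call these values *core*, and likewise the tuples $a_i=\gamma_{ij}(A)$ and $b_j=\gamma_{ij}(B)$.

For each position and each $S\in\{U,A,B\}\cup\mathcal T$, create $L$ valuations, called *$S$-copies*. Each agrees with $\gamma_{ij}$ on $S$ and gives every other variable a new value, called an *own value* of the copy. Let $D_*$ consist of the tuples $c(F)$, for all copies $c$ and atoms $F$.

An own value occurs only in tuples of its copy. Hence:

**(P)** If a witness in $D_*$ takes an own value of an $S$-copy $c$ at some variable, then it agrees with $c$ on every atom that meets the component of $G-S$ containing that variable.

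**Lemma 4.** In the separate case, the following are equivalent for a witness $\theta$ in $D_*$:

- (i) $\theta(A)$ and $\theta(B)$ are core;
- (ii) $\theta(A)$ is core and $\theta(R)$ belongs to a $U$-copy;
- (iii) $\theta(B)$ is core and $\theta(R')$ belongs to a $U$-copy.

If $\theta(A)=a_i$ and $\theta(B)=b_j$, these $U$-copies are at position $(i,j)$.

*Proof.* Assume (i). Since $\theta(y)$ is core, $\theta(R)$ belongs to a $U$-copy or an $A$-copy. In the latter case $\theta(w)$ is an own value, and (P) gives own values on $K\supseteq B\setminus A$, a contradiction. This proves (ii).

For the position, note that $\theta(y)$ determines $i$. In any tuple of a copy at $(i',j')$, the value of each variable outside $A$ determines $j'$. Under $\theta$ this index is therefore constant on $K$, and it equals $j$.

Now assume (ii), and suppose $\theta(B)$ contains an own value of a copy $c$. If $c$ is an $A$-copy, then $\theta(w)$ is an own value of $c$ by (P), contradicting (ii). Otherwise $c$ is a $T$-copy for a visible bridge $T$, and $\theta(u)$ is an own value of $c$. The variables $y$ and $u$ lie in one component of $G-T$, either because they belong to one block or because $T$ is not a guard. So $\theta(y)$ is an own value, again contradicting (ii). The argument for (iii) is symmetric. ∎

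**Adding bits.** A *lift* of a tuple or valuation attaches a bit to the value of $y$ and a bit to the value of $u$, wherever these variables occur. In the shared case there is only one bit. Put $\chi(i,j)=(i+j)\bmod2$.

For $b\in\{0,1\}$, let $D^b$ contain all lifts of all tuples of $D_*$, with three exceptions.

- **(E1)** Each $a_i$ appears only with $y$-bit $b$. Each $b_j$ appears only with $u$-bit $1-b$.
- **(E2)** In the separate case, the $R$-tuples of $U$-copies at $(i,j)$ appear only with $y$-bit $\chi(i,j)$. Their $R'$-tuples appear only with $u$-bit $\chi(i,j)$. These tuples determine their position, so the rule is unambiguous.
- **(E3)** In the shared case, for each $T\in\mathcal T$ containing $y$ and each position, half of the $T$-copies have their $A$-tuple only with bit 0. The other half have it only with bit 1.

Thus $d(D^0,D^1)=4k$. Take $m$ instances of this construction on disjoint values, called *gadgets*. For $x\in\{0,1\}^m$, let $D_x$ be their union, with gadget $g$ in version $x_g$.

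**Lemma 5.** All $D_x$ have the same view. It contains the head of every $S$-copy with $S\ne U$, and the head of no $U$-copy.

*Proof.* First consider one gadget. Every witness in $D^b$ is a lift of a witness in $D_*$. We claim that a witness $\theta$ in $D_*$ lifts to $D^b$ if and only if $\theta(A)$ and $\theta(B)$ are not both core.

In the separate case, use Lemma 4. If both are core, a lift would need $b=\chi(i,j)=1-b$. Otherwise each bit is restricted by at most one tuple.

In the shared case, two core tuples require opposite bits. The only other possible clash is between a core $\theta(B)$ and a tuple $\theta(A)$ restricted by (E3). By (C3), such a $\theta(A)$ has an own value on $(A\cap B)\setminus T$, so $\theta(B)$ is not core. This proves the claim.

Since $y$ and $u$ are hidden, the claim gives $V(D^0)=V(D^1)$. It also shows that every $S$-copy with $S\ne U$ lifts to a witness.

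Now let $\theta$ be a witness in $D_*$ with the head of a $U$-copy. For $S\ne U$, it takes no own value of an $S$-copy on $\operatorname{ext}(S)$, because by (P) it would then take one on a head variable. By (C1), (C3) and Lemma 1(c), both $A\setminus S$ and $B\setminus S$ lie in $\operatorname{ext}(S)$. So $\theta(A)$ and $\theta(B)$ are core, and $\theta$ does not lift.

For several gadgets, note that the view is the product of the views of the connected components of $G$, and that on each component a witness uses one gadget. Since $V(D^0)=V(D^1)\ne\emptyset$, each component has the same view in both versions. So all $D_x$ have the same view. The atoms $A,B$ lie in one component, which contains a head variable by (C1). On that component, a witness for the head of a $U$-copy would use that copy's gadget, and this was excluded above. ∎

### A.6 Why Paths Are Long

Let $E_0=D_x,E_1,\dots,E_N=D_{x'}$ be a path of $r$-neighbors. Fix a gadget $g$ with $x_g=0$ and $x'_g=1$. All copies and positions below belong to it.

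A copy is *spoiled* if some tuple edited along the path contains one of its own values, with or without a bit. Otherwise it is *intact*. A position $(i,j)$ is *opened* if, for some bridge $T$, a lift of $\gamma_{ij}(T)$ lies in $E_0$ and is missing from some $E_t$.

**Lemma 6.** Suppose fewer than $L/2$ copies are spoiled. Then at least $k(k-r)/4$ positions are opened. Under the same hypothesis, in class III no position is opened.

*Proof.* At every position there is an intact copy of each kind, including each half in (E3). In every $E_t$, the tuples containing own values of an intact copy are the same as in $E_0$. Propagating from the head variables as in (P), we get:

**(Q)** A witness in $E_t$ with the head of an intact $S$-copy agrees with a lift of that copy on every atom meeting $\operatorname{ext}(S)$, and on $\partial S$.

*Step 1: in class III no position is opened.* Let $T$ be a bridge, and take an intact $T$-copy at $(i,j)$. By Lemma 5, its head has a witness $\theta$ in $E_t$. Both $A$ and $B$ meet $\operatorname{ext}(T)$ by (C3). So by (Q), $\theta(T)$ is a lift of $\gamma_{ij}(T)$.

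If $T$ contains neither $y$ nor $u$, this is the only lift. Otherwise we are in the shared case. Then $\theta(A)$ is an unedited tuple, so its bit is the one prescribed by (E3). Using both halves shows that both lifts lie in $E_t$.

*Step 2: states.* Let $\alpha_i(t)$ be the set of bits $b$ for which some valuation of $\operatorname{cl}(A)$

- agrees on $\partial A$ with the lift of $a_i$ that has $y$-bit $b$, and
- satisfies in $E_t$ all atoms contained in $\operatorname{cl}(A)$.

Define $\beta_j(t)$ likewise from $B$, $b_j$ and $u$. By Lemma 5 and (Q), applied to intact $A$-copies and $B$-copies, these sets are never empty.

If the $A$-tuple of an $S$-copy has core values on $\partial A$, then $\partial A\subseteq S$, so $A\subseteq\operatorname{cl}(S)$. By (C1) and (C3) this forces $S\in\{U,A\}$, so the tuple is core. The same holds for $B$. By (E1),
$$\alpha_i(0)=\{0\},\qquad\beta_j(0)=\{1\},\qquad\alpha_i(N)=\{1\},\qquad\beta_j(N)=\{0\}.$$

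*Step 3: if $(i,j)$ is not opened, then $\chi(i,j)\notin\alpha_i(t)\cap\beta_j(t)$ for all $t$.* Suppose otherwise, with valuations $\theta_A$ and $\theta_B$. Let $c$ be an intact $U$-copy at $(i,j)$, lifted with both bits equal to $\chi(i,j)$. Define $\theta$ to be $\theta_A$ on $\operatorname{int}(A)$, to be $\theta_B$ on $\operatorname{int}(B)\setminus\operatorname{int}(A)$, and to be $c$ elsewhere.

By (C1), $\partial A$ and $\partial B$ miss both interiors. So $\theta=\theta_A$ on $\operatorname{cl}(A)$, and the atoms inside $\operatorname{cl}(A)$ are satisfied. An atom inside $\operatorname{cl}(B)$ but not inside $\operatorname{cl}(A)$ misses $\operatorname{int}(A)$. Hence $\theta=\theta_B$ on it, and it is satisfied too.

Any other atom $F$ misses both interiors, so $\theta(F)=c(F)$. This tuple lies in $E_0$, because $F$ is neither $A$ nor $B$ and the bits respect (E2). It still lies in $E_t$: either $F$ is public, or the tuple contains an own value of an intact copy, or $F$ is a bridge and the position is not opened.

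Thus $\theta$ is a witness in $E_t$ with the head of a $U$-copy, contradicting Lemma 5.

*Step 4: simultaneous changes.* Let $\tau_i$ be the first $t$ with $1\in\alpha_i(t)$, and let $\tau'_j$ be the first $t$ with $0\in\beta_j(t)$. Since states are nonempty, Step 3 shows that at an unopened position
$$\tau_i\le\tau'_j\ \text{ if }\chi(i,j)=0,\qquad\tau'_j\le\tau_i\ \text{ if }\chi(i,j)=1.$$
Partition the positions into $k^2/4$ squares $\{i,i+1\}\times\{j,j+1\}$ with $i,j$ odd. In a square with no opened position,
$$\tau_i\le\tau'_j\le\tau_{i+1}\le\tau'_{j+1}\le\tau_i.$$
So all four of its positions are *tied*, meaning that their two times are equal.

*Step 5: at most $kr$ positions are tied.* Suppose $\tau_i=\tau'_j=t$. Let $\theta$ be a valuation showing $1\in\alpha_i(t)$. By the minimality of $t$, there are also valuations $\theta'$ showing $0\in\alpha_i(t-1)$ and $\theta''$ showing $1\in\beta_j(t-1)$.

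Call an atom *critical* if it is in the block of $A$, is contained in $\operatorname{cl}(A)$, and is not contained in $\operatorname{cl}(B)$. We claim that $\theta(F)\notin E_{t-1}$ for some critical $F$.

Suppose not. Modify $\theta$ by using $\theta'$ on the hidden variables of other blocks, and $\theta''$ on those hidden variables of the block of $A$ that lie in $\operatorname{int}(A)\cap\operatorname{int}(B)$. This leaves $\partial A$ unchanged. Every atom inside $\operatorname{cl}(A)$ is now satisfied in $E_{t-1}$:

- An atom outside the block of $A$ receives its values under $\theta'$, since its head variables lie in $\partial A$ and carry no bit.
- A critical atom misses $\operatorname{int}(B)$, so it keeps its values under $\theta$.
- Any remaining atom lies in $\operatorname{cl}(A)\cap\operatorname{cl}(B)$. By (C1), each of its variables is in $A\cap B$ or in both interiors. The valuations $\theta$ and $\theta''$ agree on $A\cap B$, where both have bit 1 in the shared case. So the atom receives its values under $\theta''$.

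Hence $1\in\alpha_i(t-1)$, contradicting $\tau_i=t$. This proves the claim.

So step $t$ inserts $\theta(F)$ for a critical atom $F$, which must be private. By (C2), $F$ contains a variable of $\partial A\setminus B$, so this tuple determines $i$. A step inserts at most $r$ tuples. Each $j$ is therefore tied with at most $r$ indices $i$.

By Steps 4 and 5, at most $kr/4$ squares have no opened position. The other squares, at least $k(k-r)/4$ in number, each contain one. ∎

### A.7 Proofs of Theorems 1 and 3

The upper bounds were proved in A.3. Let $\rho$ be the largest arity in the schema. A path of length $N$ edits at most $rN$ tuples and spoils at most $\rho rN$ copies.

**Class II.** Take $m=1$ and $L\ge\rho k^2$. If at least $L/2$ copies are spoiled, then $N\ge k^2/(2r)$. Otherwise Lemma 6 applies. A bridge meets both $A\setminus B$ and $B\setminus A$, so its core tuple determines the position. Different opened positions therefore require different edited tuples. In either case $N\ge k(k-r)/(4r)$, while the endpoints have the same view and differ in $4k$ tuples.

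**Class III.** Let $k>r$ be even. The two conclusions of Lemma 6 are then incompatible. So at least $L/2$ copies are spoiled in every gadget where $x$ and $x'$ differ, reversing the path when $x_g=1$. Hence
$$d_r(D_x,D_{x'})\ \ge\ \frac{L}{2\rho r}\,\|x-x'\|_1.\tag{2}$$
Taking $m=1$ and letting $L$ grow gives $\Delta_r(4k)=\infty$. This completes the proof of Theorem 1. ∎

**Reconstruction.** Let $k$ be the least even integer above $r$, and let $L$ be the least even integer that is at least $8\rho r\ln m/\varepsilon$. The databases $D_x$ have size $O(mL)$. Parts (a) and (b) of Theorem 3 follow from Lemma 5 and (E1).

For (c), use the exponential mechanism [16]. On input $E$, output $x$ with probability proportional to $\exp(-\varepsilon d_r(E,D_x)/2)$, and output $\bot$ if all these distances are infinite. For two $r$-neighbors, the same distances are finite and they differ by at most 1. So the mechanism is $\varepsilon$-contextually DP with radius $r$.

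On input $D_x$, the output $x$ has weight 1. By (2), the total weight is at most $(1+m^{-2})^m$. The success probability is at least $(1+m^{-2})^{-m}\ge1-1/m$. ∎

### A.8 Proof of Theorem 4

Gogacz and Marcinkowski [17] proved that finite determinacy of conjunctive queries is undecidable. The input consists of conjunctive queries $V_1,\dots,V_\ell,Q$. The question is whether all finite instances $I_0,I_1$ with $V_i(I_0)=V_i(I_1)$ for every $i$ also satisfy $Q(I_0)=Q(I_1)$.

Given such queries, add a first column to every relation and make these relations public. The rows marked 0 and 1 encode instances $I_0$ and $I_1$. Write $\varphi^b$ for a query $\varphi$ with $b$ placed in the new column of each atom. Add a public relation $P$ with the arity of $Q$, and a private relation $F\subseteq\{0,1\}$. The policy releases:

1. $\exists b\,\big(F(b)\wedge V_i^b(\bar x)\big)$, for each $i$;
2. $\exists b\,F(b)$;
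3. $F(1)\wedge\exists\bar x\,\big(P(\bar x)\wedge Q^1(\bar x)\big)$;
4. $F(0)\wedge F(1)\wedge\exists\bar x\,\big(P(\bar x)\wedge Q^0(\bar x)\big)$.

Fix the public relations, which leaves four databases. View 2 separates $F=\emptyset$ from the others. So the only distinct databases that can have equal views without being neighbors are $F=\{0\}$ and $F=\{1\}$.

These have equal views exactly when $V_i(I_0)=V_i(I_1)$ for all $i$ and $P\cap Q(I_1)=\emptyset$. In that case, $F=\{0,1\}$ has the same views if and only if $P\cap Q(I_0)=\emptyset$.

If determinacy holds, this last condition is always met, so $\Delta_1(k)\le k$ for all $k$. If it fails, choose a counterexample with $Q(I_0)\not\subseteq Q(I_1)$ and put $P=Q(I_0)\setminus Q(I_1)$. Then $\{0\}$ and $\{1\}$ have equal views and no path joins them, so $\Delta_1(2)=\infty$. ∎
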